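# When and how PINNs can train at their average convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training error of a wide physics-informed neural network (PINN) is governed by its neural tangent kernel (NTK). Wang, Yu and Perdikaris called the mean eigenvalue of this matrix its *average convergence rate*, and based a widely used loss weighting on it. Under fixed weights, however, the worst-case error decays at the smallest eigenvalue. We ask whether positive, time-dependent weights on the training points can turn the average rate into the true rate of every error mode. We give a criterion in terms of the signs of the minors of the NTK, and apply it to linear PDEs in two or more variables. For an infinitely wide tanh network, every irreducible training set can be enlarged, to less than three times its size, so that a periodic schedule attains the average rate exactly, unless the kernel is entrywise nonnegative up to signs. No schedule is faster. At fixed trace, this rate is of order $1/n$ for $n$ points, whereas the best rate under fixed weights decays faster than any power of $n$. We also prove that reaching accuracy $\varepsilon$ can be accelerated by at most the factor $\frac{1+\varepsilon}{2(1-\varepsilon)}\log\frac1\varepsilon$, and that this factor is sharp over all kernels.

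## 1 Introduction

Physics-informed neural networks [1] solve a differential equation by minimizing a weighted sum of squared residuals, and their success depends strongly on the weights. Wang, Yu and Perdikaris [2] studied this dependence through the neural tangent kernel [3]. They defined the average convergence rate of a kernel matrix as the mean of its eigenvalues, and proposed to balance it between the loss terms. They also cautioned that reweighting leaves the spread of the eigenvalues in place, and so offers no direct remedy for spectral bias. Later methods give each training point its own weight [4, 5].

The theory we know of measures such methods by an extreme eigenvalue. De Ryck et al. [6] relate the weights to a condition number, and Jin and Wu [7] study the extreme eigenvalues for the Poisson equation. Hirsch and Pichi [8] give convergence guarantees for adaptive weights under uniform eigenvalue bounds. For linear systems, the best fixed weights solve a semidefinite program that maximizes the smallest eigenvalue [9].

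In control theory, it is known that a linear system can be made to decay at its mean eigenvalue by adding suitable rotations [10, 11]. Bochi and Morris [12] showed that products from a set of matrices without a dominated splitting approach the corresponding determinant bound, after a small perturbation of the set. The obstructions to controllability of a matrix semigroup are described by its flag type [13], or by invariant cones in exterior powers [14]. Loss weights are far more restricted than added rotations: they produce only symmetric positive semi-definite generators, built from features that the network and the PDE prescribe.

This work asks whether loss weights are nevertheless enough. *Can the average convergence rate of [2] be made the actual convergence rate?* Our contributions are the following.

- We give a sign condition on the minors of the NTK under which a positive periodic schedule makes all modes decay at exactly the average rate, which is optimal.
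- For linear PDEs in at least two variables, we reduce this condition to a necessary and sufficient test on the entries of the NTK. The reduction holds for a suitable enlargement of any irreducible training set at infinite width, and for sufficiently dense training sets at finite width.
- We verify the test for the wave equation of [2], and transfer the rate to the nonlinear training of wide networks.
- We determine the largest possible gain of a schedule over fixed weights at each finite accuracy.

Section 2 sets up the dynamics and Section 3 gives the criterion. Section 4 applies it to PINNs, Section 5 treats finite accuracy, and Section 6 treats the wave equation. The longer proofs are in the appendices.

## 2 Physics-informed neural networks with time-dependent weights

### 2.1 The network and its kernel

Let $\Omega\subset\mathbb R^d$ be a bounded domain. Physical time, if present, counts as a coordinate. Let $\mathcal L$ be a linear differential operator with smooth coefficients on $\mathbb R^d$, whose top-order coefficients have no common zero in $\overline\Omega$.

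A *training set* is a linearly independent list of functionals $D_1,\dots,D_M$. Each is either an interior condition $D_iu=\mathcal Lu(x_i)$ with $x_i\in\Omega$, or a boundary condition $D_iu=\partial^\beta u(x_i)$ with $x_i\in\partial\Omega$ and $\beta$ in a fixed finite list. As in [2], we use the network

$$u(x,\theta)=\frac1{\sqrt N}\sum_{k=1}^N a_k\,\sigma(w_k\cdot x+b_k)+b_0,\qquad\sigma=\tanh,$$

with independent $\mathcal N(0,1)$ initial parameters. Given data $y_i$, put

$$r_i=D_iu-y_i,\qquad h_i=\nabla_\theta D_iu,\qquad K_{ij}=\langle h_i,h_j\rangle .$$

By the law of large numbers, the initial kernel converges as $N\to\infty$ to the Gram matrix $K^*$ of the features

$$h_i=\big(D_i\nabla_{(a,w,b)}[a\,\sigma(w\cdot x+b)],\ D_i1\big)\in L^2(\gamma;\mathbb R^{d+2})\oplus\mathbb R,\tag{2.1}$$

where $\gamma$ is the standard Gaussian measure in $(a,w,b)$.

### 2.2 Weight schedules

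Gradient flow on the loss $\frac12\sum_i\lambda_i(t)r_i^2$ gives

$$\dot r=-K\Lambda(t)\,r,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_M).\tag{2.2}$$

Except in Theorem 4.4, the kernel is frozen. Let $V=\operatorname{span}\{h_i\}$ and $n=\dim V=\operatorname{rank}K$. Define $J:V\to\mathbb R^M$ by $(Jz)_i=\langle h_i,z\rangle$. With $r=Jz$, equation (2.2) becomes an equation for the parameter error,

$$\dot z=-H(\lambda(t))\,z,\qquad H(\lambda)=\sum_i\lambda_ih_ih_i^T\quad\text{on }V.\tag{2.3}$$

We write $\Phi(t)$ for its propagator. If $K$ is invertible, as $K^*$ always is (Lemma B.1), the two equations are equivalent. If $K$ is singular, (2.3) describes the difference of two training runs, and hence the error whenever the data can be fitted.

A common factor in the weights only rescales time. We therefore fix $\tau>0$ and take weights in

$$\mathcal U=\Big\{\lambda\in(0,\infty)^M:\ \operatorname{Tr}(K\Lambda)=\tau\Big\}.$$

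In particular $\|H(\lambda)\|\le\tau$ for all admissible weights.

**Definition 2.1.** A *schedule* is a piecewise constant map $t\mapsto\lambda(t)\in\mathcal U$. The *rate* of a schedule with period $T$ is $\rho=-T^{-1}\log\operatorname{spr}\Phi(T)$, where $\operatorname{spr}$ denotes the spectral radius. The *average convergence rate* and the *best fixed rate* are

$$c=\frac\tau n,\qquad\mu_*=\sup_{\lambda\in\mathcal U}\lambda_{\min}(H(\lambda)).$$

Thus $c$ is the mean of the nonzero eigenvalues of $K\Lambda$. For invertible $K$, it is the quantity of [2, Definition 5.1] applied to the weighted kernel.

**Lemma 2.2.** *Every schedule satisfies $\operatorname{spr}\Phi(t)\ge e^{-ct}$. In particular, $\rho\le c$.*

*Proof.* Liouville's formula gives $\det\Phi(t)=e^{-\tau t}$. ∎

## 3 Analyzing weight schedules through the minors of the NTK

In this section $K$ is any Gram matrix. We call it *irreducible* if the graph of its nonzero entries is connected. Otherwise training splits into independent problems. We write $K[I,I']$ for the submatrix with rows $I$ and columns $I'$.

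**Definition 3.1.** The kernel is *frustrated at order $p$* if there are $p$-element index sets $I_1,\dots,I_q$ such that

$$\det K[I_1,I_2]\,\det K[I_2,I_3]\cdots\det K[I_q,I_1]<0.\tag{3.1}$$

Each set occurs twice, so the ordering chosen within a set does not matter. Frustration at order 1 means that no sign changes $h_i\mapsto\pm h_i$ make $K$ entrywise nonnegative. Frustration at any order persists when training points are added or slightly moved.

**Theorem 3.2.** *Let $K$ be irreducible, of rank $n\ge2$, and frustrated at every order $2,\dots,n-1$. Let $\bar\lambda\in\mathcal U$ and $\delta>0$.*

*(i) Some periodic schedule has rate*

$$\rho\ge\frac{\tau-\lambda_{\max}(H(\bar\lambda))}{n-1}-\delta .$$

*(ii) A periodic schedule with $\rho=c$ exists if and only if $K$ is frustrated at order 1.*

*(iii) In that case, the schedule can be chosen to equal $\bar\lambda$ for a fraction at least $1-\delta$ of its period $T$, and to satisfy*

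$$\Phi(T)=e^{-cT}\,\mathrm{Id}.\tag{3.2}$$

*Proof.* See Appendix A. ∎

The mechanism is as follows. Putting almost all the weight on a set $I$ for a long time nearly projects the error onto the subspace where those conditions hold. Running through the cycle (3.1) returns this subspace to itself with reversed orientation. Such a reversal rules out a permanent separation between $n-p$ slow modes and $p$ fast ones. When it occurs for every $p$, a finite stretch of training can permute the eigenvectors of $H(\bar\lambda)$ cyclically. Each component of the error then spends equal time at each eigenvalue.

**Remark 3.3.** The schedule depends only on $K$, so (3.2) holds for all initial errors at once. One may take for $\bar\lambda$ the weights of Algorithm 1 of [2]. The time-averaged kernel is then arbitrarily close to that algorithm's kernel, although the rate has risen from its smallest eigenvalue to its mean.

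**Remark 3.4.** The possibility of non-real eigenvalues is raised in [2] as a source of instability. Fixed positive weights never produce them, since $K\Lambda$ is similar to $\Lambda^{1/2}K\Lambda^{1/2}$. They can occur in the propagator of a schedule, where the rotation they represent is useful.

## 4 Spectral bias in two or more variables

We now show that the hypothesis of Theorem 3.2 can be met as soon as $d\ge2$, whatever the operator $\mathcal L$.

**Theorem 4.1 (infinite width).** *Let $d\ge2$. Consider a training set of size $n_0\ge2$ that contains an interior condition and has irreducible kernel $K^*$. One can add $2n_0-4$ interior points so that the new kernel is invertible, irreducible, and frustrated at every order $2,\dots,n-1$, where $n=3n_0-4$. The new points can be placed arbitrarily close to existing ones, and the conclusion persists under small displacements of all points.*

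*For this training set, the average convergence rate is attained by a periodic schedule if and only if $K^*$ is frustrated at order 1.*

*Proof.* See Appendix B. ∎

At finite width the rank is bounded, and no special placement is needed.

**Theorem 4.2 (finite width).** *Let $d\ge2$ and $N\ge3$. Fix a sequence of training conditions whose interior points are dense in $\Omega$. Almost surely, for all sufficiently large $M$, the initial kernel of the first $M$ conditions satisfies the hypotheses of Theorem 3.2. The same holds if only the output layer is trained.*

*Proof.* See Appendix B. ∎

This covers nested grids and independent uniform sampling. Both proofs use small triangles of collocation points, whose three edges form a cycle (3.1) when the triangle is acute in a metric determined by the kernel. As in Mairhuber's theorem on interpolation determinants [15], the second dimension is essential to the argument. On a line, a totally positive kernel such as the Gaussian is frustrated at no order.

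The rate $c=\tau/n$ should be compared with what fixed weights allow.

**Proposition 4.3.** *For every $s>0$ there is a constant $C_s$, depending only on $s$, $\Omega$, $\mathcal L$ and the types of boundary conditions, such that the kernel $K^*$ of every training set of size $n$ has $\mu_*\le C_s\,\tau\,n^{-s}$.*

*Proof.* See Appendix B. ∎

The gain $c/\mu_*$ therefore grows faster than every power of $n$. It survives in the actual network, whose kernel is not frozen.

**Theorem 4.4.** *Fix a training set, data, and a periodic schedule satisfying (3.2) for $K^*$. There is a constant $C$ with the following property. For each $\delta\in(0,c)$, with probability tending to one as $N\to\infty$, gradient flow on the width-$N$ network with this schedule satisfies*

$$\|r(t)\|\le Ce^{-(c-\delta)t}\|r(0)\|\qquad\text{for all }t\ge0.$$

*Proof.* See Appendix C. ∎

## 5 Practical insights

Under (3.2), accuracy $\varepsilon$ is reached by time $T+c^{-1}\log(1/\varepsilon)$. The best fixed weights need time $\mu_*^{-1}\log(1/\varepsilon)$. The small eigenvalues no longer multiply the logarithm, but they reappear in the period $T$.

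**Theorem 5.1.** *Let $0<\varepsilon<1$. For every kernel and every schedule,*

$$\|\Phi(t)\|\le\varepsilon\quad\Longrightarrow\quad t\ge\frac2{\mu_*}\cdot\frac{1-\varepsilon}{1+\varepsilon}.\tag{5.1}$$

*For each $\varepsilon$ the constant is optimal, already among Gram matrices of rank three. Hence the supremum, over all kernels, of the speed-up of schedules over the best fixed weights is*

$$G(\varepsilon)=\frac{1+\varepsilon}{2(1-\varepsilon)}\log\frac1\varepsilon .$$

*Proof.* See Appendix D. ∎

For example, $G(10^{-1})\approx1.41$, $G(10^{-3})\approx3.46$ and $G(10^{-8})\approx9.21$. A schedule can turn spectral bias from a cost paid for every digit into a cost paid once. In the worst case, that single payment is unavoidable.

**Remark 5.2.** The proof also gives a guarantee for the trace rule of [2], which with equal batch sizes assigns each of $m$ loss terms the trace $\tau/m$. Let $\bar H$ be the resulting matrix. Every other choice of the $m$ weights satisfies $H\preceq m\bar H$. Apply inequality (D.1) below to the slowest eigenvector of $\bar H$. It shows that no rule for these $m$ weights, even one that observes the current error, beats the trace rule in worst-case time by more than the factor $mG(\varepsilon)$.

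## 6 One-dimensional wave equation

We finish with the wave problem of [2], for the network of Section 2. Here $\Omega=(0,1)^2$, the coordinate $x_2$ is time, and $\mathcal L=\partial_2^2-4\partial_1^2$. The value of $u$ is prescribed on the sides $x_1=0$, $x_1=1$ and $x_2=0$. The velocity $\partial_2u$ is prescribed on $x_2=0$.

**Theorem 6.1.** *(i) Every training set for this problem is contained in one for which a periodic schedule satisfies (3.2) for $K^*$.*

*(ii) Fix a sequence of conditions that is dense in each of the three families. With probability tending to one as $N\to\infty$, the frozen width-$N$ kernel of the first $M$ conditions admits a schedule satisfying (3.2) for all sufficiently large $M$.*

*Proof.* See Appendix E. ∎

## 7 Discussion

The average convergence rate was introduced as a summary of the NTK spectrum. We have shown that it also has an exact dynamical meaning: for the PINNs above, it is the optimal convergence rate over all positive weight schedules, and it is attained.

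The result is an existence theorem. It uses one weight per training point, the schedules may need very precise tuning, and we have no upper bound on their period or on the width required in Theorem 4.4. Can the period be taken comparable to $1/\mu_*$, up to a polynomial in $n$? At infinite width, are independent uniform collocation points frustrated at all orders $2,\dots,n-1$ with high probability? Can a simple feedback rule find such schedules without knowing $K$?

## A Proof of Theorem 3.2

Let $S\subset GL^+(V)$ be the semigroup generated by the matrices $e^{-tH(\lambda)}$ with $t>0$ and $\lambda\in\mathcal U$. Its elements are the propagators of schedules. Let $S^\circ$ be its interior, so that $SS^\circ\cup S^\circ S\subset S^\circ$. We list eigenvalues as $|\nu_1|\ge\dots\ge|\nu_n|$.

We use Krener's theorem [16] in the following form. If a family of matrices $X$ generates $\mathfrak{gl}(V)$ as a Lie algebra, then the semigroup generated by the $e^{tX}$, $t>0$, is contained in the closure of its interior.

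**Lemma A.1.** *If $K$ is irreducible, then $S^\circ$ is dense in $S$.*

*Proof.* The matrices $H(\lambda)$ span the same space as the $h_ih_i^T$. Let $\mathfrak g$ be the Lie algebra they generate. Suppose that $E\ne V$ is spanned by some of the $h_i$, and that $\mathfrak g$ contains $xy^T$ for all $x,y\in E$. This holds initially for $E=\mathbb Rh_1$.

By irreducibility, some $h_i$ equals $v+w$ with $0\ne v\in E$ and $0\ne w\perp E$. The orthogonal projector $P_E$ lies in $\mathfrak g$. Decomposing $h_ih_i^T$ into eigenvectors of $[P_E,\cdot\,]$ shows that $vw^T,wv^T\in\mathfrak g$. Brackets with the $xy^T$ then give $xw^T,wx^T\in\mathfrak g$ for all $x\in E$, and subtraction from $h_ih_i^T$ gives $ww^T\in\mathfrak g$. So $E$ may be replaced by $E+\mathbb Rh_i$. By induction, $\mathfrak g=\mathfrak{gl}(V)$. ∎

**Lemma A.2.** *For each $\Phi\in S^\circ$ there are $q\ge1$ and a real-diagonalizable $A\in S^\circ$ with eigenvalues $|\nu_i(\Phi)|^q$.*

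*Proof.* Over $\mathbb R$, the matrix $\Phi$ is similar to a direct sum of companion matrices. Move the roots of each companion polynomial slightly, keeping their moduli and their symmetry under conjugation, so that they become simple and have arguments in $\pi\mathbb Q$. The perturbed matrix lies in $S^\circ$ and is diagonalizable over $\mathbb C$. A suitable power of it has positive eigenvalues. ∎

We say that *gap $k$ closes* if some element of $S^\circ$ has $|\nu_k|=|\nu_{k+1}|$.

**Lemma A.3.** *If $K$ is irreducible and frustrated at order $p\le n-1$, then gap $k=n-p$ closes.*

*Proof.* Put $h_I=\bigwedge_{i\in I}h_i$, so that $\langle h_I,h_{I'}\rangle=\det K[I,I']$. Take a cycle (3.1). Each $h_{I_j}$ is nonzero. Let $P_j$ be the orthogonal projector onto the $k$-dimensional space $\{h_i:i\in I_j\}^\perp$. It is the limit of $\exp(-t\sum_{i\in I_j}h_ih_i^T)$ as $t\to\infty$, and hence a limit of elements of $S$.

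We have $\wedge^kP_j=\omega_j\omega_j^T$, where $\omega_j$ is the Hodge dual of $h_{I_j}/\|h_{I_j}\|$. Hodge duality is an isometry. Therefore $\wedge^k(P_q\cdots P_1)$ has rank one and trace $\prod_j\langle\omega_j,\omega_{j+1}\rangle<0$, with indices taken cyclically. By Lemma A.1, there is $\Phi\in S^\circ$ for which $\wedge^k\Phi$ has a simple, strictly dominant, negative eigenvalue. This eigenvalue is $\nu_1\cdots\nu_k$.

Let $\Phi(t)$, $0\le t\le T$, be the propagator of a schedule producing $\Phi$. The path $\Phi(t)\Phi$ joins $\Phi$ to $\Phi^2$ inside $S^\circ$. If $|\nu_k|>|\nu_{k+1}|$ all along it, then $\nu_1\cdots\nu_k$ is real, nonzero and continuous there. But this product is negative at $\Phi$ and positive at $\Phi^2$, a contradiction. ∎

The next lemma adapts the flag arguments of [13] and the idea of exchanging eigenspaces used in [12]. We include a full proof.

**Lemma A.4.** *Suppose that $K$ is irreducible and that gaps $1,\dots,\ell-1$ close. Then there are periodic schedules with rates arbitrarily close to the mean of the $\ell$ smallest eigenvalues of $H(\bar\lambda)$. If $\ell=n$, every matrix in $GL^+(V)$ has a positive multiple in $S$.*

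*Proof.* Call $A\in S^\circ$ *regular* if it has eigenvalues $\nu_1>\dots>\nu_n>0$. Its eigenvectors $v_1,\dots,v_n$ define the flag $F(A)=(\operatorname{span}(v_1,\dots,v_k))_k$. As $m\to\infty$, $A^mF'\to F(A)$ for an open dense set of flags $F'$. Let $\mathcal C$ be the set of flags of regular elements.

*Step 1: for $F=F(A)\in\mathcal C$ and any flag $F'$, some $W\in S^\circ$ maps $F'$ to $F$.* The set $S^\circ F'$ is open, so $A^mW_1F'\to F$ for some $W_1\in S^\circ$. Choose $Q_m\to\mathrm{Id}$ with $Q_mA^mW_1F'=F$. For large $m$ we have $Q_mA\in S^\circ$, so $W=Q_mA^mW_1$ works.

*Step 2: $S\mathcal C\subset\mathcal C$.* Let $F=F(A)$ and $\Phi\in S$. By Step 1, choose $W\in S^\circ$ with $W\Phi F=F$. In the eigenbasis of $A$, the matrix $A^mW\Phi$ is upper triangular with diagonal entries $c_i\nu_i^m$, where $c_i\ne0$. Their moduli decrease strictly for large $m$. Conjugating by $\Phi$, we see that $(\Phi A^mW)^2$ is regular with flag $\Phi F$.

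*Step 3: if gap $k$ closes, changing only the $k$-dimensional member of a flag in $\mathcal C$ gives a flag in $\mathcal C$.* Lemma A.2 provides a diagonalizable element of $S^\circ$ with positive eigenvalues and $\nu_k=\nu_{k+1}$. In its ordered eigenbasis, we may replace $v_k,v_{k+1}$ by any basis of their span, and then perturb the eigenvalues to make them strictly decreasing. This proves the claim for one flag of $\mathcal C$. Steps 1 and 2 transport it to all the others.

*Step 4: averaging.* Let $A$ be regular. Let $F^{(j)}$ be the flag obtained by shifting $v_1,\dots,v_\ell$ cyclically $j$ times, so that $F^{(\ell)}=F^{(0)}$. Permutations are products of adjacent transpositions, so $F^{(j)}\in\mathcal C$ by Step 3. Choose $W_j\in S^\circ$ with $W_jF^{(j)}=F^{(j+1)}$, and set

$$\Psi_m=W_{\ell-1}A^m\cdots W_1A^mW_0A^m .$$

Each factor is triangular with respect to the corresponding ordered bases. Hence $\Psi_m$ is triangular in the basis $(v_i)$, with diagonal entries

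$$c_i(\nu_1\cdots\nu_\ell)^m\quad(i\le\ell),\qquad c_i\nu_i^{\ell m}\quad(i>\ell),\tag{A.1}$$

where the $c_i\ne0$ do not depend on $m$. For $\Phi\in S$ define

$$R_\ell(\Phi)=\frac{\tau\sum_{i\le\ell}\log|\nu_i(\Phi)|}{\ell\,\log\det\Phi}.$$

Since $\det\Phi=e^{-\tau T}$, the rate of a periodic schedule producing $\Phi$ is $R_1(\Phi)$. By (A.1), $R_1(\Psi_m)\to R_\ell(A)$.

The function $R_\ell$ is continuous and unchanged by taking powers. By Lemmas A.1 and A.2 and a further small perturbation, we can choose a regular $A$ with $R_\ell(A)$ arbitrarily close to $R_\ell(e^{-H(\bar\lambda)})$. The latter is the mean of the $\ell$ smallest eigenvalues of $H(\bar\lambda)$.

*Step 5: the case $\ell=n$.* In the rightmost factor of $\Psi_m$, replace $A$ by $A\operatorname{diag}(|c_i|^{-1/m})$, written in the basis $(v_i)$. This matrix lies in $S^\circ$ for large $m$. All eigenvalues of the new product have modulus $(\det A)^m$. By Lemma A.2, $S^\circ$ contains a positive scalar matrix. The semigroup $(0,\infty)\cdot S$ therefore contains a neighborhood of the identity, and so equals the connected group $GL^+(V)$. ∎

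*Proof of Theorem 3.2.* By Lemma A.3, gaps $1,\dots,n-2$ close. Lemma A.4 with $\ell=n-1$ gives (i).

Suppose that $K$ is also frustrated at order 1, so that all gaps close. Let $Q$ permute an eigenbasis of $H(\bar\lambda)$ cyclically, with one sign changed if necessary so that $\det Q=1$. By Lemma A.4, $W=\beta Q\in S$ for some $\beta>0$. For every $s>0$,

$$\big(We^{-sH(\bar\lambda)}\big)^{2n}=\beta^{2n}e^{-2s\tau}\,\mathrm{Id}.$$

Taking determinants identifies this scalar as $e^{-cT}$. The time spent producing $W$ does not depend on $s$. Taking $s$ large proves (iii), and with it the sufficiency in (ii).

Now suppose that $K$ is not frustrated at order 1. Choose the signs of the $h_i$ so that the entries along a spanning tree are positive. This leaves $H(\lambda)$ unchanged, and makes $K$ entrywise nonnegative because no cycle is negative. By irreducibility, each $e^{tK\Lambda}$ with $t>0$ is entrywise positive. So is $U^{-1}$, where $U$ is the propagator of (2.2) over one period.

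We have $UJ=J\Phi(T)$, and $U$ acts as the identity on $\mathbb R^M/\operatorname{ran}J$. Thus the spectrum of $U^{-1}$ consists of that of $\Phi(T)^{-1}$ and $M-n$ ones. If $\rho=c$, the determinant forces all $n\ge2$ eigenvalues of $\Phi(T)^{-1}$ to have modulus $e^{cT}>1$. This contradicts Perron's theorem, by which $U^{-1}$ has a simple, strictly dominant eigenvalue. ∎

## B Proofs of Theorems 4.1 and 4.2 and Proposition 4.3

The first lemma is a standard positivity argument; see [17] for more general results.

**Lemma B.1.** *If $D$ is a nonzero distribution with finite support, then $\varphi_D(w,b)=D[\sigma(w\cdot x+b)]$ is a nonzero real-analytic function. Consequently, linearly independent distributions of this kind have linearly independent features (2.1).*

*Proof.* Analyticity is clear. We have $\partial_w^\alpha\varphi_D(0,b)=\sigma^{(|\alpha|)}(b)\,D[x^\alpha]$. Since $\sigma$ is not a polynomial, $\varphi_D\equiv0$ would force $D$ to annihilate all polynomials. By Hermite interpolation, this gives $D=0$. ∎

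Write $h(x)$ for the feature of the interior condition at $x$. It depends smoothly on $x$, because all derivatives of $\tanh$ are bounded and Gaussians have all moments.

For $x_0\in\Omega$, the functionals

$$\mathcal Lu(x_0),\qquad\partial_1\mathcal Lu(x_0),\qquad\partial_2\mathcal Lu(x_0)\tag{B.1}$$

are linearly independent. Indeed, for $v\ne0$ the functional $\partial_v\mathcal Lu(x_0)$ has order exactly one more than $\mathcal L$. Their features are $h(x_0)$, $\partial_1h(x_0)$ and $\partial_2h(x_0)$. We identify $\mathbb R^2$ with the first coordinate plane of $\mathbb R^d$.

The key geometric fact is that one triangle can be acute for three metrics at once.

**Lemma B.2.** *Given three inner products $\Gamma_1,\Gamma_2,\Gamma_3$ on $\mathbb R^2$, there are vectors with $v_1+v_2+v_3=0$ such that $\Gamma_s(v_i,v_j)<0$ for all $s$ and all $i\ne j$.*

*Proof.* The positive definite forms of trace one make up an open disc, whose boundary consists of squares of linear forms. Any three points of the open disc lie in the interior of an inscribed triangle. To see this, enclose them in the interior of a triangle contained in the disc, and push its vertices to the circle along rays from an interior point.

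Hence $\Gamma_s=\sum_{j=1}^3c_{sj}\ell_j^2$, with all $c_{sj}>0$ and with pairwise non-proportional linear forms $\ell_j$. Choose nonzero $v_j\in\ker\ell_j$ with sum zero. Then

$$\Gamma_s(v_1,v_2)=c_{s3}\,\ell_3(v_1)\ell_3(v_2)=-c_{s3}\,\ell_3(v_1)^2<0,$$

and likewise for the other pairs. ∎

**Lemma B.3.** *Let $x_0\in\Omega$, and let $I_1,I_2,I_3$ be sets of training conditions, possibly empty, with*

$$h_{I_s}\wedge h(x_0)\wedge\partial_1h(x_0)\wedge\partial_2h(x_0)\ne0,\qquad s=1,2,3.$$

*Then there are arbitrarily small triangles with a vertex at $x_0$ such that every training set containing the $I_s$ and the three vertices is frustrated at the orders $|I_s|+2$.*

*Proof.* By hypothesis,

$$\Gamma_s(v,v')=\big\langle h_{I_s}\wedge h(x_0)\wedge\partial_vh(x_0),\ h_{I_s}\wedge h(x_0)\wedge\partial_{v'}h(x_0)\big\rangle$$

is an inner product on $\mathbb R^2$. Take $v_1,v_2,v_3$ from Lemma B.2, and use the vertices $x_0$, $x_0+\eta v_1$ and $x_0+\eta(v_1+v_2)$. For the edge from a vertex $x$ to $x+\eta v_j$,

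$$h(x)\wedge h(x+\eta v_j)=\eta\,h(x_0)\wedge\partial_{v_j}h(x_0)+O(\eta^2).$$

For each $s$, form three sets by adjoining the endpoints of one edge to $I_s$. Their product (3.1) equals

$$\eta^6\,\Gamma_s(v_1,v_2)\Gamma_s(v_2,v_3)\Gamma_s(v_3,v_1)+O(\eta^7),$$

which is negative for small $\eta$. ∎

*Proof of Theorem 4.1.* We add two points at a time, and each addition secures three orders.

Suppose that the current set has size $m$, and let $x_0$ be an interior point of the original set. The other $m-1$ conditions are supported away from $x_0$. By Lemma B.1 and the independence of (B.1), every subset of them satisfies the hypothesis of Lemma B.3. Choose subsets of sizes $m-2$, $m-1$ and $p-2$, where $2\le p\le m-1$ is arbitrary. Adding two points near $x_0$ makes the kernel frustrated at the orders $m$, $m+1$ and $p$.

Do this for $p=2,\dots,n_0-1$ in turn. The successive values of $m$ are $n_0,n_0+2,\dots,n-2$, so every order from $2$ to $n-1$ is covered.

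The final kernel is invertible by Lemma B.1. It is irreducible because each new feature has positive inner product with the corresponding $h(x_0)$. All these properties are witnessed by finitely many strict inequalities, so they persist under small displacements. The last assertion follows from Theorem 3.2. ∎

*Proof of Theorem 4.2.* We first show that, almost surely, no entry $K_{ij}$ vanishes. Each entry is analytic in $\theta$. When all $a_k=0$ and all $(w_k,b_k)=(w,b)$, it equals

$$\varphi_{D_i}(w,b)\,\varphi_{D_j}(w,b)+(D_i1)(D_j1).$$

If this vanished identically, evaluation at $(w,b)=0$ would show that the constant term is zero. Then $\varphi_{D_i}\varphi_{D_j}\equiv0$, contrary to Lemma B.1. So each entry is nonzero almost surely, and there are only countably many entries.

Fix $x_0\in\Omega$. The three analytic functions $\varphi_D$ associated with (B.1) are linearly independent. Their values at the first three neurons therefore form an invertible matrix almost surely. Hence $h(x_0)$, $\partial_1h(x_0)$ and $\partial_2h(x_0)$ are independent.

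Let $V$ be the span of all the features in the sequence, and let $n=\dim V<\infty$. By density, $V$ contains every $h(x)$ with $x\in\Omega$, and hence these three vectors. Complete them to a basis using $n-3$ features from the sequence. Applied to subsets of those $n-3$ features, Lemma B.3 gives a negative cycle at each order $2,\dots,n-1$. The cycles stay negative when the vertices of the triangles are replaced by sufficiently close points of the sequence. For large $M$, the first $M$ conditions contain all these cycles and span $V$.

The argument is unchanged if only the output-layer components of the features are kept. ∎

*Proof of Proposition 4.3.* For each of the finitely many types of condition, the normalized feature $h/\|h\|$ is a smooth Hilbert-valued function of the point near $\overline\Omega$. Multiply it by a cutoff and expand it in a real Fourier series on a large cube. The coefficients decay faster than any power.

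For large $n$, truncation therefore gives a subspace of dimension less than $n$ that lies within distance $C_s^{1/2}n^{-s/2}$ of every normalized feature. Since $\dim V=n$, some unit vector $z\in V$ is orthogonal to this subspace. For every $\lambda\in\mathcal U$,

$$\langle z,H(\lambda)z\rangle=\sum_i\lambda_iK_{ii}\big\langle z,h_i/\|h_i\|\big\rangle^2\le C_s\tau n^{-s}.$$

Small values of $n$ are covered by enlarging $C_s$. ∎

## C Proof of Theorem 4.4

We follow the usual lazy-training argument [18]. Let $U(t,s)$ be the propagator of $\dot r=-K^*\Lambda(t)r$. By (3.2) and periodicity, $\|U(t,s)\|\le Ce^{-c(t-s)}$ for $t\ge s$. Put $L=\max_t\|\Lambda(t)\|$.

Let $B$ be the Euclidean ball of radius $\log N$ about $\theta(0)$. With probability tending to one, every parameter is $O(\log N)$ throughout $B$. The Hessian of $D_iu$ is block diagonal over the neurons, and each block is bounded by $N^{-1/2}$ times a polynomial in the size of that neuron's parameters. The features thus vary by at most $N^{-1/2}(\log N)^{O(1)}$ on $B$. Together with the law of large numbers, this gives

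$$\sup_{\theta\in B}\|K(\theta)-K^*\|\le\frac\delta{CL}$$

with probability tending to one.

While $\theta(t)\in B$, variation of constants and Grönwall's inequality give $\|r(t)\|\le Ce^{-(c-\delta)t}\|r(0)\|$. Since $\|\dot\theta\|\le L\|K(\theta)\|^{1/2}\|r\|$, the parameter path has length at most $C'\|r(0)\|$, with $C'$ independent of $N$. Finally, $\mathbb E\|r(0)\|^2$ does not depend on $N$. So with probability tending to one the length is less than $\log N$, and the path never leaves $B$. ∎

## D Proof of Theorem 5.1

*The bound.* We use an energy estimate of a type familiar from the study of persistent excitation; see [19] for the opposite problem of slowest decay.

Let $z$ solve (2.3) with $z(0)=z_0$ and $\|z_0\|=1$, and put $\alpha=\|z(t)\|<1$. Then $\int_0^t\langle z,Hz\rangle=(1-\alpha^2)/2$. By the Cauchy–Schwarz inequality,

$$1-\alpha\le\langle z_0,z_0-z(t)\rangle=\int_0^t\langle z_0,Hz\rangle\le\Big(\int_0^t\langle z_0,Hz_0\rangle\Big)^{1/2}\Big(\frac{1-\alpha^2}2\Big)^{1/2}.$$

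Therefore

$$\int_0^t\langle z_0,H(\lambda(s))z_0\rangle\,ds\ge2\,\frac{1-\alpha}{1+\alpha}.\tag{D.1}$$

The time average $\bar\lambda$ of the schedule over $[0,t]$ lies in $\mathcal U$. Choose $z_0$ to be the slowest eigenvector of $H(\bar\lambda)$. The left side of (D.1) is then at most $t\mu_*$, and $\alpha\le\varepsilon$. This proves (5.1).

*Sharpness.* Take $\tau=1$, a small $\delta>0$, and $a=\sqrt{1-\delta^2}$. Consider the unit features

$$h(\omega)=(a\omega,\delta)\in\mathbb R^3,\qquad\omega\in S^1,$$

and put $z_0=(0,0,1)$. All weights give $\langle z_0,Hz_0\rangle=\delta^2$. Uniform weights on a regular polygon give $H=\operatorname{diag}(a^2/2,a^2/2,\delta^2)$. Hence $\mu_*=\delta^2$ for every such polygon.

We first build a control that may also put all the weight on a single $\omega$. Use uniform weights for time $1/\delta$, and then one feature $h(\omega_0)$ for time $1/\delta$. As $\delta\to0$, the propagator is $z_1z_0^T+o(1)$, where

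$$z_1=z_0-\delta h(\omega_0)=(-a\delta\omega_0,\ a^2).$$

Later propagators are contractions, so it remains to steer $z_1$.

Put $\beta=(1+\varepsilon)/2$, and assume that $a^2>\beta$. Write the state as $z=(w,\zeta)\in\mathbb R^2\times\mathbb R$. Choose $\omega$ so that $\langle h(\omega),z\rangle=\beta\delta$, that is,

$$a\,\omega\cdot w=\delta(\beta-\zeta).$$

A smooth choice exists as long as $a|w|>\delta|\beta-\zeta|$. Under it, $\dot z=-\beta\delta\,h(\omega)$, so

$$\dot\zeta=-\beta\delta^2,\qquad\frac d{dt}\big(|w|^2+(\zeta-\beta)^2\big)=0.$$

Run this control from $z_1$ for time $2(a^2-\beta)/(\beta\delta^2)$. Throughout, $|\zeta-\beta|\le a^2-\beta$, and hence $|w|\ge a\delta$. So the required inequality holds. At the end, $|w|=a\delta$ and $\zeta=\varepsilon+\delta^2$.

Regard the resulting $\omega(t)$ as a prescribed function of time. The full propagator has norm $\varepsilon+o(1)$, and the total time $t$ satisfies

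$$\mu_*t\to\frac{2(1-\beta)}\beta=2\,\frac{1-\varepsilon}{1+\varepsilon}.$$

For fixed $\delta$, approximate this $H(t)$ in $L^1$ using positive, piecewise constant weights on a fine regular polygon. The propagator changes arbitrarily little. Starting from a slightly smaller $\varepsilon$ completes the proof. ∎

## E Proof of Theorem 6.1

We first show that an entry of $K^*$ changes sign. By (2.1), the kernel between the values $u(0)$ and $u(x)$ is $1+\kappa(|x|^2)$, where

$$\kappa(s)=\mathbb E\big[\sigma(b)\sigma(b+\sqrt s\,g)+\sigma'(b)\sigma'(b+\sqrt s\,g)\big]$$

and $b,g$ are independent standard Gaussians. With $\psi(\xi)=\xi/\sinh(\pi\xi/2)$, we have

$$\sigma'(y)=\int_0^\infty\psi(\xi)\cos(\xi y)\,d\xi,\qquad\sigma(y)=\int_0^\infty\psi(\xi)\frac{\sin(\xi y)}\xi\,d\xi .$$

Taking the Gaussian expectations gives

$$\kappa(s)=\int_0^\infty e^{-(2+s)\xi^2/2}\,m(\xi)\,d\xi,$$

where

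$$m(\xi)=e^{\xi^2/2}\psi(\xi)\int_0^\infty\psi(\eta)e^{-\eta^2/2}\Big(\cosh\xi\eta+\frac{\sinh\xi\eta}{\xi\eta}\Big)d\eta .$$

The inner integral is positive, increasing in $\xi$, and $O(e^{\xi^2/2})$. So $\kappa$ may be differentiated under the integral sign for $s\ge0$, and $\kappa'<0$.

We have $\psi(\xi)=\frac2\pi\prod_{j\ge1}(1+\xi^2/(4j^2))^{-1}$ and $\sum_j1/(4j^2)=\pi^2/24<1/2$. Hence $e^{\xi^2/2}\psi(\xi)$ is increasing, and so is $m$. Chebyshev's integral inequality now yields

$$\frac{\kappa''(1)}{|\kappa'(1)|}=\frac12\,\frac{\int_0^\infty\xi^4e^{-3\xi^2/2}m\,d\xi}{\int_0^\infty\xi^2e^{-3\xi^2/2}m\,d\xi}\ge\frac12\,\frac{\int_0^\infty\xi^4e^{-3\xi^2/2}\,d\xi}{\int_0^\infty\xi^2e^{-3\xi^2/2}\,d\xi}=\frac12 .$$

The entry of $K^*$ between the boundary condition $u(0)$ and the interior condition at $x$ is

$$\mathcal L\big[\kappa(|x|^2)\big]=-6\kappa'(|x|^2)+(4x_2^2-16x_1^2)\,\kappa''(|x|^2).$$

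This is positive at $x=(0,0)$, and at most $-2|\kappa'(1)|<0$ at $x=(1,0)$. By continuity it takes both signs in $\Omega$.

Join two interior points with opposite signs by a segment. The features along it are continuous and nonzero, so a fine subdivision has positive kernel entries between consecutive points. Closing this chain through the condition $u(0)$ gives a negative cycle of order 1.

For (i), add this cycle to the given training set. Each of the three families of conditions is connected, so the same subdivision argument joins any two members of a family by a finite chain of nonzero entries. We have just linked the value conditions to the interior ones. The entry between $\partial_2u(0)$ and $u(0,x_2)$ has positive derivative at $x_2=0$, namely the squared norm of a feature. It is therefore nonzero for some $x_2$, which links the velocity conditions as well. So finitely many further points make the kernel irreducible. Theorems 4.1 and 3.2 now apply.

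For (ii), density and continuity let us choose the negative cycle within the given sequence. By the law of large numbers, it is also negative for the width-$N$ kernel with probability tending to one. Theorems 4.2 and 3.2 complete the proof. ∎
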